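\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ $\Box$}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hE}{\mathbb{\hat{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\uW}{\underline{W}}

\begin{document}

\title{Lipschitz feedback controls for stochastic optimal control problems under degenerate $G$-expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Let $K$ be the cone of directions in which a $G$-Brownian motion can have zero volatility. One direction outside $K$ is known to be enough for the dynamic programming principle. Under this assumption, we ask when the value function can be approached, locally uniformly, by controls that are Lipschitz functions of time and the current state. For a constant diffusion matrix $\sigma$ of rank at most two, this is possible for all drifts, costs and Lipschitz connected control sets if and only if $\sigma^{T}p\notin K$ for Lebesgue almost every $p$. The condition remains sufficient for a smooth controlled $\sigma$ in any dimension, provided that the state is driven by at most two linear combinations of the noise or that the set of covariances is semialgebraic. For two-dimensional noise, and for semialgebraic covariance sets, we also determine which scalar linear observations of the noise make such feedback possible for every smooth $\sigma$.

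{\textbf{Key words}. } $G$-expectation, Feedback control, Degenerate diffusion, Ambiguous correlation, Stochastic optimal control

\textbf{AMS subject classifications.} 93E20, 93B52, 60H10, 49L25

\section{Introduction}

Peng's $G$-expectation $\hE[\cdot]$ (see \cite{Peng}) models a noise $B=(B^{1},\ldots,B^{d})^{T}$ whose instantaneous covariance is only known to lie in a compact convex set $\Sigma$. Singular covariances appear as soon as a volatility may vanish or a correlation may reach $\pm1$. Portfolio selection with an unknown correlation is studied, for example, in \cite{FPW}.

A main purpose of dynamic programming is to produce feedback controls. Lipschitz feedback is particularly useful, because the closed-loop equation is then well posed. For classical non-degenerate diffusions, nearly optimal feedback controls are constructed in Krylov \cite[Chapter 5]{K80} and Pradhan and Y\"{u}ksel \cite{PY}. For degenerate diffusions, Krylov \cite{K87} uses strategies that run an auxiliary equation, and Bokanowski et al. \cite{BCSW} use Lipschitz feedback on a fixed time grid. In the presence of an opponent, continuous feedback can fail even in deterministic games (see Krasovskii and Subbotin \cite{KS}).

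We consider the control system
\begin{equation}
dX_{s}=b(s,X_{s},u_{s})ds+h_{ij}(s,X_{s},u_{s})d\langle B^{i},B^{j}\rangle_{s}+\sigma(s,X_{s},u_{s})dB_{s},\qquad X_{t}=x\in\R^{n},
\label{state}
\end{equation}
where $u$ takes values in a compact set $U$, with the cost
\begin{equation}
J(t,x,u)=\hE\left[\Phi(X_{T})+\int_{t}^{T}f(s,X_{s},u_{s})ds+\int_{t}^{T}g_{ij}(s,X_{s},u_{s})d\langle B^{i},B^{j}\rangle_{s}\right].
\label{cost}
\end{equation}
Hu and Ji \cite{HJ} established the dynamic programming principle (DPP) for the value function $V$ when $G$ is non-degenerate. Li \cite{Li} showed that one non-degenerate component $B^{i^{\ast}}$ is enough. In terms of the cone of degenerate directions
\begin{equation}
K:=\{q\in\R^{d}:\gamma q=0\text{ for some }\gamma\in\Sigma\},
\label{cone}
\end{equation}
this assumption reads $K\neq\R^{d}$, up to a rotation. The implied partitions of \cite{Li} use the tilted processes $B^{i}+\lambda B^{i^{\ast}}$ with $\lambda$ large, and the resulting controls remember the cell in which the noise was at earlier times. This leaves open whether $V$ can be approached by controls $u_{s}=\alpha(s,X_{s})$ with $\alpha$ Lipschitz.

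We show that it cannot in general. Where the DPP needs one non-degenerate direction, the relevant condition for Lipschitz feedback is
\begin{equation}
\sigma^{T}p\notin K\quad\text{for Lebesgue almost every }p\in\R^{n}.
\label{ae}
\end{equation}
Assume that $K\neq\R^{d}$, that the data satisfy the usual Lipschitz conditions, and that any two points of $U$ are joined by a Lipschitz path in $U$. Our results are the following.

\begin{itemize}
\item Let $\sigma$ be smooth in $(t,x)$ and satisfy (\ref{ae}) at every $(t,x,v)$. Suppose that $\Sigma$ is semialgebraic, or that the rows of $\sigma$ lie in a fixed plane. Then one Lipschitz feedback is $\varepsilon$-optimal for all initial data in a given compact set (Theorem \ref{th-suff}). The covariances need not share any direction of noise.

\item For a constant $\sigma$ of rank at most two and arbitrary $\Sigma$, this conclusion holds for all drifts and costs if and only if (\ref{ae}) holds (Theorem \ref{th-crit}). The criterion concerns measure and not category: a nowhere dense $K$ of positive area already produces a gap between $V$ and all Lipschitz feedbacks at a single initial state.

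\item Let $d\leq2$ or let $\Sigma$ be semialgebraic. Feedbacks $\alpha(s,X_{s},e^{T}B_{s})$ suffice for all problems with smooth $\sigma$ if and only if $\{s:p+se\in K\}$ is a null set for every $p$ (Theorem \ref{th-obs}).
\end{itemize}

For rank three or more we prove failure only under the planar condition of Theorem \ref{th-fail}, and we do not claim that (\ref{ae}) is necessary. Discontinuous feedbacks are not considered.

For sufficiency, we approximate $V$ by minima of finitely many smooth supersolutions. This step combines Nisio's time discretization \cite{Nisio}, the method of Barles and Souganidis \cite{BS}, and Krylov's shaking of the coefficients \cite{K00}. We then follow the smallest supersolution after a small perturbation, in the spirit of Hannan \cite{Hannan}. The new point is that a generic polynomial perturbation prevents the state from spending time on the switching surfaces, whatever the covariance. It plays the role of the tilt in \cite{Li}, but it has to be small.

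For necessity, the covariance is chosen tangent to a moving curve, as in the representations of curvature flows in \cite{BCQ,ST}. The curve depends on the feedback, and its slope may be unavailable on a dense set. A maximal function estimate and a barrier control the resulting loss, uniformly over all feedbacks.

Section 2 collects the tools, and Section 3 formulates the problem. The feedback controls are constructed in Section 4, and the gap is proved in Section 5. Section 6 contains the two criteria and some examples.

\section{Preliminaries}

Fix $T>0$ and let $B$ be the canonical process on $C_{0}([0,T];\R^{d})$. Let $\Sigma$ be a nonempty compact convex set of nonnegative symmetric $d\times d$ matrices, and let $G(A)=\frac{1}{2}\max_{\gamma\in\Sigma}\mathrm{tr}[A\gamma]$. We refer to \cite{Peng} for $\hE$, the spaces $L_{G}^{p}$ and $M_{G}^{p}$, and $G$-SDEs. Let $\cP$ be the set of laws under which $B$ is a martingale with $d\langle B\rangle_{s}=\gamma_{s}ds$ and $\gamma_{s}\in\Sigma$.

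\begin{theorem}
(\cite{DHP}, \cite[Remark 3.6]{DNS}) For each $\xi\in L_{G}^{1}$, $\hE[\xi]=\sup_{P\in\cP}E_{P}[\xi]$.
\end{theorem}

Under each $P\in\cP$, the solution of a $G$-SDE with Lipschitz coefficients is the classical solution.

The set $K$ in (\ref{cone}) is a closed symmetric cone, and $q\notin K$ exactly when $q^{T}B$ is non-degenerate. For an $n\times d$ matrix $\sigma$, put
\[
K_{\sigma}:=\{p\in\R^{n}:\sigma^{T}p\in K\}.
\]
A set is semialgebraic if membership in it is decided by the signs of finitely many polynomials. If $\Sigma$ is semialgebraic, then so is $K$, by the Tarski--Seidenberg theorem \cite{BCR}.

The next two lemmas are used only in Section 5. For $z=(t,y)$ and $z'=(t',y')$ in $\R^{2}$, write $\mathbf{d}(z,z')=(|t-t'|+|y-y'|^{2})^{1/2}$.

\begin{lemma}
\label{le-heat}
Let $F$ be a bounded Borel function on $\R^{2}$ with compact support in $[0,T]\times\R$. Let $w(t,\cdot)=-\int_{t}^{\infty}H_{s-t}F(s,\cdot)ds$, where $H$ is the semigroup generated by $\frac{1}{2}\partial_{yy}$. Then $w_{t}+\frac{1}{2}w_{yy}=F$, $w(T,\cdot)=0$, and $w_{y}$ is continuous. On $[0,T]\times\R$,
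\[
|w|\leq T\|F\|_{\infty},\qquad|w(z)-w(z')|\leq C_{T}\|F\|_{\infty}\mathbf{d}(z,z').
\]
Moreover, there is a lower semicontinuous $\cM:\R^{2}\rightarrow[0,\infty]$ such that, for $1<p<\infty$,
\begin{equation}
|w_{y}(z)-w_{y}(z')|\leq\mathbf{d}(z,z')(\cM(z)+\cM(z')),\qquad\|w_{yy}\|_{p}+\|\cM\|_{p}\leq C_{p}\|F\|_{p}.
\label{haj}
\end{equation}
\end{lemma}

\begin{proof}
The first assertions follow from the heat kernel bounds. By \cite[Sections 4.2 and 4.3]{K08}, $\|w_{t}\|_{p}+\|w_{yy}\|_{p}\leq C_{p}\|F\|_{p}$, and the mean oscillation of $w_{y}$ on a parabolic cylinder of radius $r$ is at most $Cr$ times the mean of $|w_{t}|+|w_{yy}|$ on it. Sum this inequality over dyadic cylinders shrinking to $z$ and to $z'$, as in \cite{Haj}. This gives (\ref{haj}), with $\cM$ a constant multiple of the parabolic maximal function of $|w_{t}|+|w_{yy}|$.
\end{proof}

\begin{lemma}
\label{le-kry}
(\cite[Section 2.3]{K80}) Let $Y$ be a real continuous martingale with $1\leq d\langle Y\rangle_{t}/dt\leq2$. Then $E\int_{0}^{T}k(t,Y_{t})dt\leq C_{T}\|k\|_{2}$ for every Borel $k\geq0$.
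\end{lemma}

\section{Formulation of the feedback problem}

Let $U\subset\R^{m}$ be nonempty and compact. Repeated indices $i,j$ are summed. The functions $b,h_{ij}$, $\sigma$ and $f,g_{ij}$ are defined on $[0,T]\times\R^{n}\times U$ and take values in $\R^{n}$, $\R^{n\times d}$ and $\R$, respectively, and $\Phi:\R^{n}\rightarrow\R$. We work under the assumptions of \cite{Li}, with the third written in invariant form.

\begin{description}
\item[(H1)] $b$, $h_{ij}$ and $\sigma$ are Lipschitz in $(x,v)$, uniformly in $s$. The increments of $f$, $g_{ij}$ and $\Phi$ between $(s,x,v)$ and $(s,x',v')$ are at most $L[(1+|x|+|x'|)|x-x'|+|v-v'|]$.

\item[(H2)] All coefficients are continuous in $s$, and $h_{ij}$, $g_{ij}$ are symmetric in $(i,j)$.

\item[(H3)] $K\neq\R^{d}$.
\end{description}

Let $\mathcal{U}^{t}[t,T]$ consist of the $U$-valued processes in the $M_{G}^{2}$-space generated by $(B_{s}-B_{t})_{s\geq t}$, and put $V(t,x):=\inf_{u\in\mathcal{U}^{t}[t,T]}J(t,x,u)$. For $\gamma\in\Sigma$ and $v\in U$, write $b^{\gamma}=b+h_{ij}\gamma_{ij}$, $f^{\gamma}=f+g_{ij}\gamma_{ij}$ and
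\[
\cL^{v,\gamma}\varphi=\partial_{t}\varphi+\langle b^{\gamma}(t,x,v),D\varphi\rangle+\tfrac{1}{2}\mathrm{tr}[\sigma(t,x,v)\gamma\sigma^{T}(t,x,v)D^{2}\varphi],
\]
where $D$ is the derivative in $x$.

\begin{theorem}
\label{th-li}
(\cite{Li}; \cite{HJ} for non-degenerate $G$) Assume (H1)--(H3). Then $V(t,x)$ is also the essential infimum of the conditional costs over all $U$-valued controls in $M_{G}^{2}(t,T;\R^{m})$. The DPP holds: for $t\leq s\leq T$, $V(t,x)$ is the value of the problem on $[t,s]$ with terminal cost $V(s,\cdot)$. Moreover, $V$ is a continuous viscosity solution of
\begin{equation}
\inf_{v\in U}\max_{\gamma\in\Sigma}\{\cL^{v,\gamma}V+f^{\gamma}(t,x,v)\}=0,\qquad V(T,\cdot)=\Phi.
\label{hjb}
\end{equation}
\end{theorem}

A \emph{feedback} is a Lipschitz map $\alpha:[0,T]\times\R^{n}\rightarrow U$. With $u_{s}=\alpha(s,X_{s})$, equation (\ref{state}) has a unique solution, and $u\in\mathcal{U}^{t}[t,T]$. Its cost $J^{\alpha}(t,x)$ is therefore at least $V(t,x)$.

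\begin{definition}
The problem has the \emph{feedback property} if, for all $\varepsilon,R_{0}>0$, there is a feedback $\alpha$ such that $J^{\alpha}(t,x)\leq V(t,x)+\varepsilon$ for all $t\in[0,T]$ and $|x|\leq R_{0}$.
\end{definition}

The positive result uses three further assumptions.

\begin{description}
\item[(H4)] Any two points of $U$ are joined by a Lipschitz path in $U$, and $\sigma(\cdot,\cdot,v)$ is $C^{\infty}$ for each $v\in U$.

\item[(H5)] For each $(t,x,v)$, the set $K_{\sigma(t,x,v)}$ has Lebesgue measure zero in $\R^{n}$.

\item[(H6)] Either (a) $\Sigma$ is semialgebraic, or (b) there is a two-dimensional subspace of $\R^{d}$ that contains the rows of every $\sigma(t,x,v)$.
\end{description}

Assumption (H6) always holds for $d\leq2$.

\section{Construction of feedback controls}

Fix $R\geq1$. A \emph{system} consists of $P\in\cP$, initial data $(t,x)$ with $|x|\leq R$, a progressively measurable $U$-valued process $u$, and the solution $X$ of (\ref{state}) under $P$. Put $\tau=\inf\{s\geq t:|X_{s}|\geq R\}\wedge T$. The standard third moment estimate gives
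\begin{equation}
E_{P}\Big[\big(1+\sup_{s}|X_{s}|^{2}\big)I_{\{\tau<T\}}\Big]\leq C(1+|x|^{3})/R,
\label{tail}
\end{equation}
where $C$ depends only on $T$, $\Sigma$ and the growth bounds of the coefficients.

\begin{lemma}
\label{le-super}
Assume (H1)--(H3) and let $\varepsilon>0$. There are $v_{1},\ldots,v_{N}\in U$, times $0=t_{0}<\cdots<t_{M}=T$ and functions $W_{a}^{k}\in C_{b}^{\infty}([t_{k},t_{k+1}]\times\R^{n})$, $1\leq a\leq N$, $0\leq k<M$, with the following properties for $|x|\leq R$. Here $\uW^{k}=\min_{a}W_{a}^{k}$, and $C$ is independent of $R$ and $\varepsilon$.
\begin{description}
\item[(i)] $\cL^{v_{a},\gamma}W_{a}^{k}+f^{\gamma}(\cdot,v_{a})\leq0$ for all $\gamma\in\Sigma$.
\item[(ii)] $\uW^{k}(t_{k+1},x)\geq\uW^{k+1}(t_{k+1},x)$ for $k<M-1$, and $\uW^{M-1}(T,x)\geq\Phi(x)$.
\item[(iii)] $-CR^{2}\leq\uW^{k}(t,x)\leq V(t,x)+\varepsilon+C(1+|x|^{3})/R$.
\end{description}
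\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} Multiply $b,h_{ij},\sigma,f,g_{ij},\Phi$ by a smooth $[0,1]$-valued function of $x$ that equals $1$ for $|x|\leq R$ and $0$ for $|x|\geq2R$. Under the same control, the old and new states agree up to $\tau$, and both satisfy (\ref{tail}). Hence the new value function satisfies $\tilde{V}\leq V+C(1+|x|^{3})/R$. We use the truncated data for the rest of the proof.

\emph{Step 2: time discretization.} For bounded Lipschitz $\varphi$, put
\[
S_{s,t}^{v}\varphi(x)=\sup_{\gamma}E\Big[\varphi(X_{t})+\int_{s}^{t}f^{\gamma_{r}}(r,X_{r},v)dr\Big],\qquad dX_{r}=b^{\gamma_{r}}(r,X_{r},v)dr+\sigma(r,X_{r},v)\gamma_{r}^{1/2}d\beta_{r}.
\]
Here $X_{s}=x$, $\beta$ is a standard Brownian motion, and $\gamma$ runs over progressively measurable $\Sigma$-valued processes. By classical control theory \cite{K80}, these operators are monotone, commute with the addition of constants, preserve bounded Lipschitz functions and satisfy the semigroup identity.

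Let $t_{k}=kT/M$ and let $U_{M}\subset U$ be a finite $1/M$-net. Define a continuous function $V_{M}$ by
\[
V_{M}(T,\cdot)=\Phi,\qquad V_{M}(s,\cdot)=\min_{v\in U_{M}}S_{s,t_{k+1}}^{v}V_{M}(t_{k+1},\cdot)\quad\text{for }t_{k}\leq s<t_{k+1}.
\]
Then $|V_{M}|\leq CR^{2}$, and $V_{M}=\tilde{V}=0$ for $|x|\geq2R$. Let $\bar{V}$ be the upper relaxed limit of $V_{M}$. For $v\in U_{M}$ we have $V_{M}(s,\cdot)\leq S_{s,T}^{v}\Phi\leq\Phi+C_{R}\sqrt{T-s}$, so $\bar{V}(T,\cdot)\leq\Phi$.

Suppose that $\bar{V}-\varphi$ has a strict global maximum at a point with time coordinate less than $T$, where $\varphi\in C_{b}^{\infty}$ is large for large $|x|$. Along a subsequence, maximum points $(s_{M},x_{M})$ of $V_{M}-\varphi$ converge to this point. If $s_{M}\in[t_{k},t_{k+1})$, monotonicity and It\^{o}'s formula give, uniformly in $v\in U_{M}$,
\[
0\leq\frac{S_{s_{M},t_{k+1}}^{v}\varphi(t_{k+1},\cdot)(x_{M})-\varphi(s_{M},x_{M})}{t_{k+1}-s_{M}}\leq\max_{\gamma\in\Sigma}\{\cL^{v,\gamma}\varphi+f^{\gamma}(\cdot,v)\}(s_{M},x_{M})+o(1).
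\]
So $\bar{V}$ is a subsolution of (\ref{hjb}). Theorem \ref{th-li} and the comparison theorem \cite[Theorem 8.2]{CIL}, applied on $\{|x|<3R\}$, give $\bar{V}\leq\tilde{V}$. Fix $M$ with $V_{M}\leq\tilde{V}+\varepsilon/2$, and write $U_{M}=\{v_{1},\ldots,v_{N}\}$.

\emph{Step 3: smoothing, following \cite{K00}.} Fix $k$, $v$ and a bounded Lipschitz $\varphi$. Extend the coefficients as constants in time outside $[0,T]$. Modify the problem defining $S^{v}$ as follows: the reward $\varphi$ is paid at time $t_{k+1}+\delta$, and the coefficients are evaluated at $(s+r_{s},X_{s}+z_{s})$, where $|r_{s}|,|z_{s}|\leq\delta$ are additional controls. Let $w_{\delta}$ be its value function. By the usual stability estimates, $w_{\delta}(s-r,x-z)\rightarrow S_{s,t_{k+1}}^{v}\varphi(x)$ as $\delta\rightarrow0$, uniformly in $s\in[t_{k},t_{k+1}]$, $x$ and $|r|,|z|\leq\delta$.

Let $X$ solve the unmodified equation with a constant $\gamma$. For constant $(r,z)$, the classical DPP shows that
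\[
w_{\delta}(s-r,X_{s}-z)+\int^{s}f^{\gamma}(s',X_{s'},v)ds'
\]
is a supermartingale. Average over $(r,z)$ with a smooth probability density. The resulting mollification $W$ of $w_{\delta}$ has the same supermartingale property, so $\cL^{v,\gamma}W+f^{\gamma}(\cdot,v)\leq0$ for every $\gamma$. Taking $\delta$ small and adding a small constant, we also obtain
\[
S_{\cdot,t_{k+1}}^{v}\varphi\leq W\leq S_{\cdot,t_{k+1}}^{v}\varphi+\varepsilon/(2M).
\]
Define $W_{a}^{k}$ in this way, backwards in $k$, with $v=v_{a}$ and $\varphi=\uW^{k+1}(t_{k+1},\cdot)$, starting from $\varphi=\Phi$. Then $V_{M}\leq\uW^{k}\leq V_{M}+\varepsilon/2$, and (i)--(iii) follow.
\end{proof}

We next study the time spent on switching surfaces. For $v\in U$ and a Borel set $A\subset[0,T]\times\R^{n}$, put
\[
\mathrm{occ}_{v}(A):=\sup E_{P}\int_{t}^{\tau}I_{\{(s,X_{s})\in A,\ u_{s}=v\}}ds,
\]
where the supremum is over all systems. Call a set \emph{$v$-null} if it is contained in open sets with arbitrarily small $\mathrm{occ}_{v}$. Countable unions of $v$-null sets are $v$-null, and so is each time slice $\{s\}\times\R^{n}$. In the next three lemmas, $v$ is fixed and $\sigma$ stands for $\sigma(t,x,v)$.

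\begin{lemma}
\label{le-null}
Let $\zeta_{1},\ldots,\zeta_{l}$ be smooth on an open subset of $(0,T)\times\R^{n}$, and let $N_{1},\ldots,N_{l}\subset\R$ be Lebesgue null. Then the following set is $v$-null:
\[
\Big\{\zeta_{i}\in N_{i}\text{ for all }i\leq l,\quad\min_{\gamma\in\Sigma}\sum_{i\leq l}|\gamma^{1/2}\sigma^{T}D\zeta_{i}|^{2}>0\Big\}.
\]
\end{lemma}

\begin{proof}
By a countable covering, we may work in an open ball $O$ on which the minimum exceeds some $c>0$, and assume that $\zeta_{i}\in C_{b}^{\infty}$. By Tanaka's formula, the local times of $\zeta_{i}(s,X_{s})$ up to $\tau$ have expectations bounded by a constant $C'$, uniformly over levels and systems. For open $O_{i}\supset N_{i}$, the occupation times formula gives
\[
c\cdot\mathrm{occ}_{v}\Big(O\cap\bigcap_{i}\{\zeta_{i}\in O_{i}\}\Big)\leq C'\sum_{i}|O_{i}|.
\]
The right side can be made arbitrarily small.
\end{proof}

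A \emph{regular operator} of order $k\geq1$ is a map $\cD\zeta=\phi(t,x,D\zeta,\ldots,D^{k}\zeta)$ with the following properties. The function $\phi$ is smooth on an open set, and at each point of this set the principal symbol
\[
\xi\mapsto\frac{\partial\phi}{\partial(D^{k}\zeta)}\cdot\xi^{\otimes k}
\]
is a nonzero polynomial on $\R^{n}$. We write $\{\cD\zeta=0\}$ for the set where $\cD\zeta$ is defined and vanishes.

\begin{lemma}
\label{le-op}
Assume (H1), (H2) and (H4)--(H6). There is a finite family of regular operators $\cD$ of order $1$ or $2$ such that, for every $\zeta$ that is smooth on an open subset of $(0,T)\times\R^{n}$, the set $\{\zeta=0\}\setminus\bigcup_{\cD}\{\cD\zeta=0\}$ is $v$-null.
\end{lemma}

\begin{proof}
By Lemma \ref{le-null}, it is enough to consider the zeros of $\zeta$ at which $q:=\sigma^{T}D\zeta\in K$.

\emph{Case (H6)(a).} Let the signs of the polynomials $P_{1},\ldots,P_{l}$ decide membership in $K$. Use the first order operators given by
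\[
\phi(t,x,p)=\partial_{p}^{\beta}[P_{i}(\sigma^{T}p)],\qquad|\beta|<\deg P_{i},
\]
each on the domain $\{\partial_{p}\phi\neq0\}$.

Let $p\in K_{\sigma}$. Some polynomial $P_{i}(\sigma^{T}\cdot)$ vanishes at $p$ without vanishing identically. Otherwise all signs would be constant near $p$, so $K_{\sigma}$ would contain a neighbourhood of $p$, contrary to (H5). If this polynomial vanishes at $p$ to order $k$, then one of its derivatives of order $k-1$ vanishes at $p$ and has nonzero gradient there. Apply this with $p=D\zeta$.

\emph{Case (H6)(b).} Write $\sigma=\sigma'\Lambda$, where the rows of the constant $2\times d$ matrix $\Lambda$ are orthonormal. Replacing $(\sigma,\Sigma)$ by $(\sigma',\Lambda\Sigma\Lambda^{T})$ changes neither $K_{\sigma}$ nor the condition in Lemma \ref{le-null}. So we may take $d=2$.

We use three operators. The first two are the components of $q=\sigma^{T}D\zeta$, each on the set where the corresponding column of $\sigma$ is nonzero. For the third, let $q^{\perp}=(-q_{2},q_{1})^{T}$, let $\vartheta$ be a local branch of the argument of $q$, and put
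\[
\cD\zeta=\langle q^{\perp},\sigma^{T}D\vartheta\rangle\quad\text{on }\{\sigma q^{\perp}\neq0\}.
\]
This does not depend on the branch. It is regular of order $2$, with symbol $\langle\sigma q^{\perp},\xi\rangle^{2}/|q|^{2}$.

By (H5), $\sigma\neq0$. So where $q=0$, one of the first two operators is defined and vanishes. Where $q\in K\setminus\{0\}$, the matrix $\sigma$ has rank two, since otherwise the range of $\sigma^{T}$ would lie in $K$. In this case (H5) says that $K$ has zero area. Hence $0\notin\Sigma$, the angle $\vartheta$ belongs to a fixed null set, and $\sigma q^{\perp}\neq0$.

If $\cD\zeta\neq0$ at such a point, then $\sigma^{T}D\zeta$ and $\sigma^{T}D\vartheta$ span $\R^{2}$, so no $\gamma\in\Sigma$ annihilates both. By Lemma \ref{le-null} for the pair $(\zeta,\vartheta)$, these points form a $v$-null set.
\end{proof}

\begin{lemma}
\label{le-gen}
Assume (H1), (H2) and (H4)--(H6), and let $F$ be smooth on an open subset of $(0,T)\times\R^{n}$. Then $\{F+\psi=0\}$ is $v$-null for almost every polynomial $\psi(x)$ of degree at most $2n$.
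\end{lemma}

\begin{proof}
For a sequence $\cD_{1},\ldots,\cD_{n}$ of operators from Lemma \ref{le-op}, put $\zeta_{0}=F+\psi$ and $\zeta_{i}=\cD_{i}\zeta_{i-1}$. Applying that lemma $n$ times, we see that $\{\zeta_{0}=0\}$ is covered by a $v$-null set and finitely many sets $\{\zeta_{0}=\cdots=\zeta_{n}=0\}$. It suffices to show that each of these is countable for almost every $\psi$.

The map $\Theta(t,x,\psi)=(\zeta_{0},\ldots,\zeta_{n})(t,x)$ is smooth on an open set. Its component $\zeta_{i}$ depends on $\psi$ only through the derivatives at $x$ of order at most $k_{i}$, where $k_{i}$ is the sum of the orders of $\cD_{1},\ldots,\cD_{i}$. Thus $0=k_{0}<\cdots<k_{n}\leq2n$.

Vary $\psi$ in the direction of the polynomial $x'\mapsto\langle\xi,x'-x\rangle^{k_{i}}/k_{i}!$. This leaves $\zeta_{0},\ldots,\zeta_{i-1}$ unchanged at $(t,x)$. The derivative of $\zeta_{i}$ is the product of the symbols of $\cD_{1},\ldots,\cD_{i}$ at $\xi$, which is nonzero for some $\xi$. Hence $\Theta$ is a submersion.

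By the parametric transversality theorem \cite[Chapter 2]{GP}, $0$ is a regular value of $\Theta(\cdot,\cdot,\psi)$ for almost every $\psi$. This map goes from an open subset of $\R^{n+1}$ to $\R^{n+1}$, so its zeros are then isolated.
\end{proof}

\begin{theorem}
\label{th-suff}
Assume (H1)--(H6). Then the problem has the feedback property. If $U$ is convex, the feedback can be chosen in $C_{b}^{\infty}$.
\end{theorem}

\begin{proof}
Given $\varepsilon$ and $R_{0}$, take $R>R_{0}$ large and apply Lemma \ref{le-super}. Let $\eta\in(0,1)$. We construct $\alpha$ on one interval $[t_{k},t_{k+1}]$, and put $Q=[t_{k},t_{k+1}]\times\{|x|\leq R\}$. For a system, let $I_{k}=[t_{k},t_{k+1}]\cap[t,\tau]$. Let $[\varphi]_{k}$ denote the increment of $\varphi(s,X_{s})$ over $I_{k}$, taken to be zero if $I_{k}$ is empty.

\emph{Step 1: the tilt.} Put $Z_{a}=W_{a}^{k}+a\psi$, where $\psi$ is a polynomial cut off smoothly outside $\{|x|\leq2R\}$. Define
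\[
\mathcal{N}_{\rho}=\{(s,x)\in Q:|Z_{a}-Z_{a'}|\leq\rho\text{ for some }a\neq a'\}.
\]
By Lemma \ref{le-gen}, there are arbitrarily small $\psi$ for which $\mathcal{N}_{0}$ is $v_{l}$-null for every $l\leq N$. Choose one so small that on $Q$, for all $a$, $v$ and $\gamma$,
\begin{equation}
|Z_{a}-W_{a}^{k}|\leq\eta,\qquad\cL^{v_{a},\gamma}Z_{a}+f^{\gamma}(\cdot,v_{a})\leq\eta,\qquad\cL^{v,\gamma}Z_{a}+f^{\gamma}(\cdot,v)\leq C_{1}.
\label{drift}
\end{equation}
Here $C_{1}\geq1$ does not depend on $\eta$ or $k$. The compact sets $\mathcal{N}_{\rho}$ decrease to $\mathcal{N}_{0}$, so we can fix $\rho>0$ with
\begin{equation}
\sum_{l\leq N}\mathrm{occ}_{v_{l}}(\mathcal{N}_{\rho})\leq\eta.
\label{occ1}
\end{equation}

\emph{Step 2: the feedback.} A continuous feedback also takes values outside $\{v_{1},\ldots,v_{N}\}$, which (\ref{occ1}) does not cover. We therefore make the transition layers oscillate in time. For $0<\delta<\rho/2$ and $\nu\geq1$, put
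\[
\tilde{Z}_{a}=Z_{a}+\frac{a\rho}{4N}\sin\nu s,\qquad\theta_{a}=\chi(s)\prod_{a'\neq a}\theta\Big(\frac{\tilde{Z}_{a'}-\tilde{Z}_{a}}{\delta}\Big).
\]
Here $\theta$ and $\chi$ are smooth with values in $[0,1]$. We take $\theta=0$ on $(-\infty,\frac{1}{2}]$ and $\theta=1$ on $[1,\infty)$. The function $\chi$ vanishes near $t_{k}$ and $t_{k+1}$, and equals $1$ outside a subset of $[t_{k},t_{k+1}]$ of length at most $\eta$.

Let $\pi_{a}:[0,1]\rightarrow U$ be a Lipschitz path from $v_{1}$ to $v_{a}$. At each point at most one $\theta_{a}$ is nonzero, so
\[
\alpha=v_{1}+\sum_{a}(\pi_{a}(\theta_{a})-v_{1})
\]
is $U$-valued. It is Lipschitz and equals $v_{1}$ near both ends of the interval, so the pieces for different $k$ form a feedback. For convex $U$, affine paths give $\alpha\in C_{b}^{\infty}$.

Where $\chi=1$, the feedback has two properties:
\begin{itemize}
\item outside $\mathcal{N}_{\rho}$, it equals $v_{a}$ for the index $a$ that minimizes $Z_{a}$;
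\item it belongs to $\{v_{1},\ldots,v_{N}\}$ unless $|\tilde{Z}_{a}-\tilde{Z}_{a'}|<\delta$ for some $a\neq a'$.
\end{itemize}

We bound the time spent in the latter set. During one period of $\sin\nu s$, the process $(Z_{a}-Z_{a'})(s,X_{s})$, stopped at $\tau$, moves by more than $\delta$ with probability at most $C_{2}\nu^{-1/2}/\delta$. Here $C_{2}$ is independent of $\delta$, $\nu$ and the system. If it does not, then $|\tilde{Z}_{a}-\tilde{Z}_{a'}|<\delta$ forces $\sin\nu s$ into one interval of length $16N\delta/\rho$. This occupies a fraction at most $C\sqrt{N\delta/\rho}$ of the period. Incomplete periods contribute $O(1/\nu)$.

Choosing first $\delta$ small and then $\nu$ large, we make the expected time in $I_{k}$ at which some $|\tilde{Z}_{a}-\tilde{Z}_{a'}|<\delta$ at most $\eta$, for all systems. Together with (\ref{occ1}), this gives for each closed-loop system
\begin{equation}
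E_{P}\big|\{s\in I_{k}:\chi(s)<1\text{ or }(s,X_{s})\in\mathcal{N}_{\rho}\}\big|\leq3\eta.
\label{occ2}
\end{equation}

\emph{Step 3: verification.} The function $Z^{\mu}=-\mu^{-1}\log\sum_{a}e^{-\mu Z_{a}}$ is concave in $(Z_{a})_{a}$, and its gradient $(p_{a}^{\mu})_{a}$ is a probability vector. By It\^{o}'s formula, with $u_{s}=\alpha(s,X_{s})$,
\[
E_{P}\Big[[Z^{\mu}]_{k}+\int_{I_{k}}f^{\gamma_{s}}ds\Big]\leq E_{P}\int_{I_{k}}\sum_{a}p_{a}^{\mu}\big(\cL^{u_{s},\gamma_{s}}Z_{a}+f^{\gamma_{s}}\big)ds,
\]
where $f^{\gamma_{s}}$ is evaluated at $(s,X_{s},u_{s})$. As $\mu\rightarrow\infty$, $Z^{\mu}\rightarrow\min_{a}Z_{a}$ uniformly, and outside $\mathcal{N}_{\rho}$ the weights concentrate on the minimizing index. By (\ref{drift}) and (\ref{occ2}),
\[
E_{P}\Big[[\uW^{k}]_{k}+\int_{I_{k}}f^{\gamma_{s}}ds\Big]\leq(2+T+3C_{1})\eta.
\]
Sum over $k$ and use Lemma \ref{le-super}(ii). On $\{\tau<T\}$, use the lower bound in (iii) and (\ref{tail}). Taking the supremum over $P$ and using the upper bound in (iii), we get
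\[
J^{\alpha}(t,x)\leq V(t,x)+\varepsilon+C(1+|x|^{3})/R+M(2+T+3C_{1})\eta.
\]
Since $C$ is independent of $R$, and $\eta$ is chosen after $R$, $M$ and $C_{1}$, the right side can be made at most $V(t,x)+3\varepsilon$ for $|x|\leq R_{0}$.
\end{proof}

\section{A gap for feedback controls}

\begin{theorem}
\label{th-fail}
Assume (H3), and let $\sigma$ be a constant $n\times d$ matrix. Suppose that there is a two-dimensional subspace $\Pi\subset\R^{n}$ such that
\begin{equation}
\{\xi\in\Pi:\lambda\xi\xi^{T}\in\sigma\Sigma\sigma^{T}\text{ for some }\lambda>0\}\quad\text{has positive area.}
\label{plane}
\end{equation}
Then there are $b$, $h_{ij}$ and $\Phi$ satisfying (H1) and (H2), with $U=[-1,1]$ and $f=g_{ij}=0$, such that
\[
\inf_{\alpha}J^{\alpha}(0,0)>V(0,0),
\]
where the infimum is over all feedbacks. The coefficients $b$ and $h_{ij}$ can be taken independent of $x$, with values in any prescribed line through the origin in $\Pi$.
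\end{theorem}

\begin{proof}
Let $\kappa>0$ be small, depending only on $T$, and put
\[
R=\kappa^{-1},\qquad\eta=\kappa^{8},\qquad t_{1}=\kappa^{6}.
\]
In this proof, $C$ depends only on $T$.

\emph{Step 1: coordinates.} Choose linear coordinates on $\R^{n}$ such that $\Pi$ is the plane of the first two, denoted $(x,y)$, and the prescribed line is the $x$-axis. Let $c(\lambda,s)=\lambda\xi\xi^{T}$ with $\xi=(s,1,0,\ldots,0)^{T}$. By (\ref{plane}), for some $\lambda_{0}>0$ the closed set
\[
\{s:c(\lambda,s)\in\sigma\Sigma\sigma^{T}\text{ for some }\lambda\in[\lambda_{0},(1+\eta)\lambda_{0}]\}
\]
has positive length. Let $s_{0}$ be one of its density points. Replace $(x,y)$ by $((x-s_{0}y)/\delta,\,y/\sqrt{\lambda_{0}})$, which preserves the $x$-axis. In the new coordinates, define the compact set
\[
\Sigma'=\{\gamma\in\Sigma:\sigma\gamma\sigma^{T}=c(\lambda,s)\text{ with }1\leq\lambda\leq1+\eta,\ |s|\leq2R\},
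\]
and let $S$ be the compact set of the corresponding slopes $s$. For small $\delta$,
\begin{equation}
|[-2R,2R]\setminus S|\leq\eta.
\label{dens}
\end{equation}

\emph{Step 2: the data.} Pick $\gamma_{-}\neq\gamma_{+}$ in $\Sigma'$. Choose a symmetric matrix $A$ and $a\in\R$ with $\mathrm{tr}[A\gamma_{\pm}]-a=\pm1$. Let $\ell\geq0$ be continuous, supported in $(0,t_{1})$, with integral $T$. Write $(X,Y)$ for the first two coordinates of the state. Only the first coordinate has a drift:
\[
dX_{t}=\kappa u_{t}dt+\tfrac{1}{2}d\langle Y\rangle_{t}+\ell(t)\big(A_{ij}d\langle B^{i},B^{j}\rangle_{t}-a\,dt\big)+(\sigma dB_{t})_{1},\qquad dY_{t}=(\sigma dB_{t})_{2}.
\]
This has the form (\ref{state}). Take $\Phi=-|x-y^{2}/2|$ and put $Z=X-Y^{2}/2$.

After time $t_{1}$, the process $Z-\kappa\int u\,dt$ is a martingale under every $P\in\cP$. From any state at time $t_{1}$, one of the constant controls $\pm1$ therefore gives $E_{P}|Z_{T}|\geq\kappa(T-t_{1})$ for all $P$. By the DPP,
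\begin{equation}
V(0,0)\leq-\kappa(T-t_{1}).
\label{upper}
\end{equation}
It remains to prove that $J^{\alpha}(0,0)\geq-C\kappa^{2}$ for every feedback $\alpha$. We use only covariances in the convex hull of $\Sigma'$. The state then stays in $\Pi$, so we regard $\alpha$ as a function of $(t,x,y)$, with Lipschitz constant $L_{\alpha}$.

\emph{Step 3: a curve whose slope is mostly available.} Let $\chi_{0}$ be a smooth $[0,1]$-valued function that equals $1$ on $[-R,R]$ and vanishes outside $[-2R,2R]$. Picard iteration gives a solution on $[0,T]\times\R$ of
\[
w_{t}+\tfrac{1}{2}w_{yy}=\kappa\chi_{0}(y)\,\alpha(t,y^{2}/2+w,y),\qquad w(T,\cdot)=0.
\]
Apply Lemma \ref{le-heat} to the right side, extended by zero. It shows that this right side is H\"{o}lder continuous on $[0,T]\times\R$, so $w\in C^{1,2}([0,T]\times\R)$. It also gives
\[
|w|\leq\kappa T,\qquad|w_{y}|\leq C\kappa,\qquad\|w_{yy}\|_{p}+\|\cM\|_{p}\leq C\kappa^{1-1/p}\quad\text{for }p=2,8,9.
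\]

The curve $x=y^{2}/2+w(t,y)$ has slope $y+w_{y}$. Put $Q=[0,T]\times[-R,R]$ and define the compact set
\[
\Gamma=\{(t,y)\in Q:\cM(t,y)\leq\tfrac{1}{4},\ y+w_{y}(t,y)\in S\}.
\]
Fix $t$. On $\{|y|\leq R:\cM(t,y)\leq\frac{1}{4}\}$, the map $y\mapsto y+w_{y}$ takes values in $[-2R,2R]$, and by (\ref{haj}) it has a $2$-Lipschitz inverse. Hence (\ref{dens}) and Chebyshev's inequality give
\begin{equation}
|Q\setminus\Gamma|\leq2\eta T+4^{9}\|\cM\|_{9}^{9}\leq C\kappa^{8}.
\label{bad}
\end{equation}
Let $\rho_{0}(z)=\min_{z'\in\Gamma}\mathbf{d}(z,z')^{2}$. The set $\{(t,y)\in Q:t+y^{2}<\rho_{0}(0,0)\}$ misses $\Gamma$, so $\rho_{0}(0,0)\leq C\kappa^{2}$ by (\ref{bad}). Comparing with a nearest point of $\Gamma$ in (\ref{haj}), we find
\begin{equation}
\mathrm{dist}(y+w_{y},S)^{2}\leq(2+\cM)^{2}\rho_{0}\quad\text{on }Q.
\label{miss}
\end{equation}

\emph{Step 4: the barrier.} The function $\rho_{0}$ is $1$-Lipschitz in $t$, and $\rho_{0}-y^{2}$ is concave in $y$. Its first derivatives, and the absolutely continuous part of $\partial_{yy}\rho_{0}$, vanish almost everywhere on its zero set $\Gamma$. Thus $|\partial_{y}\rho_{0}|\leq2\sqrt{\rho_{0}}\,I_{\Gamma^{c}}$ and, as distributions,
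\[
\partial_{t}\rho_{0}\leq I_{\Gamma^{c}},\qquad\partial_{yy}\rho_{0}\leq2I_{\Gamma^{c}}.
\]
Let $\epsilon>0$ be small. Let $\rho-2\epsilon$ and $\chi$ be the mollifications of $\rho_{0}$ and $I_{\Gamma^{c}}$ by the same, sufficiently concentrated, kernel. Then $\|\chi-I_{\Gamma^{c}}\|_{L^{2}(Q)}\leq\kappa^{2}$, and on $Q$,
\begin{equation}
\rho_{0}+\epsilon\leq\rho\leq\rho_{0}+3\epsilon,\qquad\rho_{t}\leq\chi,\qquad\rho_{yy}\leq2\chi,\qquad\rho_{y}^{2}\leq4\rho\chi.
\label{rho}
\end{equation}
The last inequality follows from the Cauchy--Schwarz inequality. Define
\[
\Delta=x-y^{2}/2-w(t,y),\qquad r=(\Delta^{2}+\rho^{2})^{1/2},\qquad\Psi=r+1-e^{-r}.
\]
Then $\Psi\in C^{1,2}$ and $|\Delta|\leq\Psi\leq2(|\Delta|+\rho)$.

For $t\geq t_{1}$ and $\gamma\in\Sigma'$ with parameters $(\lambda,s)$, the closed-loop generator is
\[
\cA^{\gamma}=\partial_{t}+(\kappa\alpha+\lambda/2)\partial_{x}+\tfrac{\lambda}{2}\nabla_{s}^{2},\qquad\nabla_{s}=s\partial_{x}+\partial_{y}.
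\]
Put $m=\nabla_{s}\Delta=s-y-w_{y}$. For $(t,y)\in Q$, direct computation gives
\begin{align*}
\cA^{\gamma}\Delta&=\kappa[\alpha(t,x,y)-\alpha(t,x-\Delta,y)]+\tfrac{1}{2}(1-\lambda)w_{yy},\\
\cA^{\gamma}r&=\frac{\Delta\,\cA^{\gamma}\Delta+\rho\,\cA^{\gamma}\rho}{r}+\frac{\lambda(\rho m-\Delta\rho_{y})^{2}}{2r^{3}},\qquad\nabla_{s}r=\frac{\Delta m+\rho\rho_{y}}{r},\\
\cA^{\gamma}\Psi&=(1+e^{-r})\cA^{\gamma}r-\tfrac{\lambda}{2}e^{-r}(\nabla_{s}r)^{2}.
\end{align*}
Using (\ref{rho}) and $1\leq\lambda\leq1+\eta\leq2$, we obtain
\begin{equation}
\cA^{\gamma}\Psi\leq2\kappa\min(2,L_{\alpha}|\Delta|)+\frac{4\rho^{2}m^{2}}{r^{3}}-\tfrac{1}{2}e^{-r}(\nabla_{s}r)^{2}+22\chi+\eta|w_{yy}|.
\label{gen}
\end{equation}
We choose $s\in S$ according to three cases.

\begin{itemize}
\item Let $(t,y)\notin\Gamma$. Take the slope nearest to $y+w_{y}$. By (\ref{miss}) and $r\geq\rho\geq\rho_{0}$, the first two terms of (\ref{gen}) sum to at most $4+4(2+\cM)^{2}$.

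\item Let $(t,y)\in\Gamma$, with $|\Delta|\leq\sqrt{\epsilon}$ or $|\Delta|\geq1$. Take $m=0$. The second term vanishes, and the first is at most $2L_{\alpha}\sqrt{\epsilon}+\Psi$.

\item Let $(t,y)\in\Gamma$ and $\sqrt{\epsilon}<|\Delta|<1$. By (\ref{dens}), we can take $1\leq m\leq2$. Since $\rho\leq3\epsilon$, the second term is at most $144\sqrt{\epsilon}$. For small $\epsilon$ we have $r\leq2$ and $|\nabla_{s}r|\geq\frac{1}{2}$. The third term is then at most $-e^{-2}/8\leq-4\kappa$, and it absorbs the first.
\end{itemize}

Consequently, for $(t,y)\in Q$ with $t\geq t_{1}$ and all $x$,
\begin{equation}
\min_{\gamma\in\Sigma'}\cA^{\gamma}\Psi\leq\Psi+k(t,y)+(2L_{\alpha}+144)\sqrt{\epsilon},
\label{min}
\end{equation}
where $k=22\chi+\eta|w_{yy}|+C(1+\cM^{2})I_{Q\setminus\Gamma}$. By (\ref{bad}) and H\"{o}lder's inequality,
\begin{equation}
\|k\|_{L^{2}(Q)}\leq C\big(\kappa^{2}+|Q\setminus\Gamma|^{1/2}+\eta\|w_{yy}\|_{2}+\|\cM\|_{8}^{2}|Q\setminus\Gamma|^{1/4}\big)\leq C\kappa^{2}.
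\label{knorm}
\end{equation}
This bound does not involve $L_{\alpha}$.

\emph{Step 5: the law.} We construct $B=\int\gamma_{t}^{1/2}d\beta_{t}$, with $\beta$ a standard Brownian motion. On $[0,t_{1}]$, use the constant convex combination $\gamma$ of $\gamma_{\pm}$ for which $T(\mathrm{tr}[A\gamma]-a)=w(0,0)$. Divide $[t_{1},T]$ into $j$ equal intervals. On each of them, use a $\gamma\in\Sigma'$ that minimizes $\cA^{\gamma}\Psi$ at the time and state at its left endpoint, selected measurably. The law of $B$ belongs to $\cP$, and $1\leq d\langle Y\rangle_{t}/dt\leq2$. Let $\tau=\inf\{t:|Y_{t}|\geq R\}\wedge T$.

By the choice on $[0,t_{1}]$, we have $E|Z_{t_{1}}-w(0,0)|\leq CR\sqrt{t_{1}}=C\kappa^{2}$. The continuity estimate for $w$ in Lemma \ref{le-heat} and the bound on $\rho_{0}(0,0)$ then give
\[
E[\Psi(t_{1},X_{t_{1}},Y_{t_{1}})I_{\{\tau>t_{1}\}}]\leq C\kappa^{2}+6\epsilon.
\]
For fixed $\epsilon$, the functions $\cA^{\gamma}\Psi$ are bounded and uniformly continuous on $\{t\geq t_{1},|y|\leq R\}$, uniformly in $\gamma\in\Sigma'$. So the error caused by holding $\gamma$ fixed on each interval tends to zero as $j\rightarrow\infty$.

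Apply It\^{o}'s formula between $t_{1}$ and $\tau$. By (\ref{min}), (\ref{knorm}), Lemma \ref{le-kry} and Gronwall's inequality,
\[
\limsup_{j\rightarrow\infty}E[\Psi(\tau,X_{\tau},Y_{\tau})I_{\{\tau>t_{1}\}}]\leq C\kappa^{2}+C(1+L_{\alpha})\sqrt{\epsilon}.
\]
On $\{\tau=T\}$ we have $|Z_{T}|\leq\Psi(T,X_{T},Y_{T})$, because $w(T,\cdot)=0$. Also $P(\tau<T)\leq CR^{-6}$ and $E[Z_{T}^{2}]\leq CR^{2}$, so $E[|Z_{T}|I_{\{\tau<T\}}]\leq C\kappa^{2}$.

Since $J^{\alpha}(0,0)\geq-E|Z_{T}|$, letting $j\rightarrow\infty$ and then $\epsilon\rightarrow0$ gives $J^{\alpha}(0,0)\geq-C\kappa^{2}$. For small $\kappa$, comparison with (\ref{upper}) leaves a gap of at least $\kappa T/2$.
\end{proof}

\section{Criteria for the feedback property}

\begin{theorem}
\label{th-crit}
Assume (H3), and let $\sigma$ be a constant $n\times d$ matrix of rank at most two. The following are equivalent.
\begin{description}
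\item[(i)] $K_{\sigma}$ has Lebesgue measure zero.
\item[(ii)] Every problem with this $\sigma$ that satisfies (H1), (H2) and (H4) has the feedback property.
\end{description}
If (i) fails and $0\notin\sigma\Sigma\sigma^{T}$, then $\inf_{\alpha}J^{\alpha}(0,0)>V(0,0)$ for one such problem.
\end{theorem}

\begin{proof}
Assumption (H6) holds, so (i) implies (ii) by Theorem \ref{th-suff}. Suppose that (i) fails.

If $\sigma\gamma\sigma^{T}=0$ for some $\gamma\in\Sigma$, take $U=[-1,1]$, $b=ve_{1}$, $\Phi=-|x_{1}|$ and $h_{ij}=0$, $f=g_{ij}=0$, where $e_{1}$ is the first basis vector. Constant controls give $V(0,\cdot)\leq-T$. Under the constant covariance $\gamma$, the closed-loop equation is an ordinary differential equation. Started from $se_{1}$, its first coordinate at time $T$ is continuous in $s$ and within $T$ of $s$. It therefore vanishes for some $|s|\leq T$, and $J^{\alpha}(0,se_{1})\geq0$. So (ii) fails. This is the classical obstruction to continuous feedback (compare \cite{KS}).

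Now let $0\notin\sigma\Sigma\sigma^{T}$. Then $\sigma$ has rank two. Indeed, if the range of $\sigma^{T}$ had dimension at most one, the failure of (i) would put it inside $K$, and some $\sigma\gamma\sigma^{T}$ would vanish. Let $\Pi$ be the range of $\sigma$. Then $K_{\sigma}=(K_{\sigma}\cap\Pi)+\Pi^{\perp}$, so $K_{\sigma}\cap\Pi$ has positive area. For each nonzero $p$ in this set, some nonzero $\sigma\gamma\sigma^{T}$ annihilates $p$, and its range is the line in $\Pi$ orthogonal to $p$. Thus (\ref{plane}) holds and Theorem \ref{th-fail} applies.
\end{proof}

We finally let the controller observe one linear function of the noise. For $e\in\R^{d}$, the \emph{$e$-extended problem} has the state $(X,Y)$, where $dY_{s}=e^{T}dB_{s}$, and the same cost. Its value function is still $V(t,x)$, and its feedbacks are the Lipschitz maps $\alpha(s,X_{s},Y_{s})$.

\begin{theorem}
\label{th-obs}
Assume (H3), and suppose that $d\leq2$ or that $\Sigma$ is semialgebraic. For $e\in\R^{d}$, the following are equivalent.
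\begin{description}
\item[(i)] For every $p\in\R^{d}$, the set $\{s\in\R:p+se\in K\}$ is Lebesgue null.
\item[(ii)] For every $n$ and every problem satisfying (H1), (H2) and (H4), the $e$-extended problem has the feedback property.
\end{description}
Such an $e$ exists if and only if $K$ has Lebesgue measure zero.
\end{theorem}

\begin{proof}
Under (i), Fubini's theorem shows that $\{(p,s)\in\R^{n+1}:\sigma^{T}p+se\in K\}$ is null for every matrix $\sigma$. So Theorem \ref{th-suff} applies to the extended problem.

If (i) fails at $p$, let $\sigma$ have the rows $p^{T}$ and $e^{T}$. The cone $K_{\sigma}\subset\R^{2}$ then has positive area. Both examples in the proof of Theorem \ref{th-crit} can be taken with drift along the first axis, and they start with $X^{2}=0$. For $Y_{0}=0$ we have $Y=X^{2}$, so observing $Y$ gives no new feedbacks, and (ii) fails.

By Fubini's theorem, (i) implies that $K$ is null. Conversely, let $K$ be null. If $d\leq2$, every $e\notin K$ satisfies (i), because $K$ is a symmetric cone. If $\Sigma$ is semialgebraic, then $K$ lies in the zero set of a nonzero polynomial. Any $e$ at which its leading homogeneous part is nonzero satisfies (i).
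\end{proof}

\begin{example}
Let $\Sigma$ consist of the diagonal matrices with $\gamma_{ii}\in[0,\bar{\sigma}_{i}^{2}]$ for $i<d$ and $\gamma_{dd}\in[\underline{\sigma}_{d}^{2},\bar{\sigma}_{d}^{2}]$, where $\underline{\sigma}_{d}>0$. This is the model example of \cite{Li}, and $K=\{q_{d}=0\}$. By Theorem \ref{th-obs}, feedbacks $\alpha(s,X_{s},B_{s}^{d})$ suffice for all problems satisfying (H1), (H2) and (H4).
\end{example}

\begin{example}
Let $n=d=2$, $\sigma=I$ and $\Sigma=\{\gamma\geq0:a_{i}\leq\gamma_{ii}\leq b_{i},\ i=1,2\}$, where $0<a_{i}\leq b_{i}$. The correlation is unrestricted. Both components of $B$ are non-degenerate, so the DPP holds.

If both volatilities are known, then $K$ is the union of two lines, and statement (ii) of Theorem \ref{th-crit} holds. This is so although no $\xi\neq0$ satisfies $\gamma\geq\xi\xi^{T}$ for all $\gamma\in\Sigma$. If $a_{i}<b_{i}$ for some $i$, however small the difference, then $K$ contains an open sector, and there is a problem with $\inf_{\alpha}J^{\alpha}(0,0)>V(0,0)$.
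\end{example}

\begin{example}
Let $n=d=2$ and $\sigma=I$. For a nonempty compact set $S\subset\R$, let $\Sigma$ be the convex hull of the matrices $(s,1)^{T}(s,1)$, $s\in S$. Then $K$ is the union of the lines spanned by $(1,-s)^{T}$, $s\in S$. Statement (ii) of Theorem \ref{th-crit} therefore holds for the middle-thirds Cantor set, and fails for every Cantor set of positive length.
\end{example}

\end{document}
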